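\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Lipschitz stability of phase retrieval for biharmonic waves\\ with one incident field at a fixed frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
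\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a biharmonic wave from the modulus of the total field of a single incident wave. Suppose that the modulus is known on a layer, however thin, around a convex set containing the scatterer. We prove that the phased field and the far-field patterns of its propagating and evanescent parts are then Lipschitz functions of the data. This holds for plane waves in two and three dimensions, without linearization and with no assumption on the nature or strength of the scatterer. In two dimensions convexity is not needed, and one point source may replace the plane wave. Acoustic waves are included as a special case. We deduce an estimate for finitely many point measurements, and we show that Lipschitz stability fails if a channel is cut through the layer.

\vspace{.2in}\noindent{\bf Keywords}: biharmonic wave equation, phase retrieval, Lipschitz stability, evanescent wave, phaseless inverse scattering.
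\end{abstract}

\section{Introduction}

Time-harmonic bending waves in a thin plate solve $\Delta^2u-k^4u=0$. A scattered wave is the sum of a propagating part $u_H$, which solves the Helmholtz equation, and an exponentially decaying part $u_M$, which solves the modified Helmholtz equation. The direct obstacle problem is analyzed in \cite{BH,WY}, and uniqueness theorems for the inverse problem are given in \cite{DL,WY}. Amplitudes are often easier to record than phases. This has led to uniqueness results and imaging methods for biharmonic waves that use only $|u|$; see \cite{CGZ,DL,ZG}.

Our starting point is the work of Cheng and Xu \cite{CX}. They proved that, for one incident plane wave, the modulus of the total field on an open set determines both $u_H$ and $u_M$. They also gave asymptotic formulas for the far-field patterns $u_H^\infty$ and $u_M^\infty$. Both results pass through infinity: the uniqueness proof continues the data analytically to the whole exterior, and the formulas become exact only as the receivers recede. Moreover, the formulas for $u_M^\infty$ assume that $u_H$ is known, and they multiply any error in $u_H$ by $|x|^{(m-1)/2}e^{k|x|}$, where $m$ is the dimension; see \cite[Remarks 4.7 and 4.13]{CX}. It therefore remains to decide whether phase retrieval from data at a finite distance is well posed.

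To our knowledge this question has not been answered for acoustic waves either. Asymptotic formulas go back to Novikov \cite{N15} and were developed in \cite{NS22,NS26}. Uniqueness from the intensity on planes and lines was proved in \cite{NN,N24}. Maretzke and Hohage \cite{MH} obtained Lipschitz stability for a linearized problem in the Fresnel approximation. Recently, Wang and Liao \cite[Lemma 2.1]{WL} proved a H\"older estimate for the field scattered by a potential, when a point source and a receiver both move over a closed analytic surface. General theory gives little reason to expect more. Phase retrieval from frames is never uniformly stable in infinite dimensions \cite{CCD}, and the estimates of \cite{ADGY} for holomorphic measurements require a lower bound on the modulus.

In this paper we show that the problem is Lipschitz stable when the receivers surround the scatterer. Let $K$ be a convex body containing the scatterer, and let $\Om=\{0<\dist(x,K)<\rho\}$ with any $\rho>0$. Our main result, Theorem \ref{main}, states that two total fields with the same incident plane wave satisfy
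\begin{equation}\label{intro}
\|u_1-u_2\|_{C^N(F)}+\|u_{1,H}^\infty-u_{2,H}^\infty\|_{C^N}+\|u_{1,M}^\infty-u_{2,M}^\infty\|_{C^N}
\le C\,\big\||u_1|-|u_2|\big\|_{L^2(\Om)}
\end{equation}
for every compact set $F$ outside $K$ and every $N$. The constant depends on the fields only through a bound for $\|u_j\|_{L^2(\Om)}$, which can be read from the data. The fields may have zeros, and the error in the intensity may be measured in any negative Sobolev norm. In two dimensions, $K$ can be any smooth set with connected complement, and the incident field can be a single point source. Taking $u_M=0$ gives the same theorem for the Helmholtz equation.

It follows that stability estimates for inverse scattering from far-field data carry over to phaseless data with the same modulus of continuity (Corollary \ref{transfer}). It also follows that $O(n^m)$ values of $|u|$ in the fixed layer, known up to an error $\eps$, determine both far-field patterns up to $O(\eps+2^{-n})$ (Theorem \ref{points}). If the receivers do not surround the scatterer, \eqref{intro} is false, although a H\"older estimate survives (Theorem \ref{partial}).

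Analytic continuation alone cannot give \eqref{intro}, since it loses a power of the error. Instead we apply powers of the Laplacian to $|u_1|^2-|u_2|^2$ and obtain an overdetermined differential system for $u_1-u_2$. This system is coercive up to a hypersurface, with no boundary condition, provided that four functions built from $u_1+u_2$ are linearly independent along certain complex null lines. On these lines a plane wave grows exponentially and a scattered wave does not, so the independence holds for every scatterer. Coercivity then carries an estimate inward, toward the scatterer, and the radiation condition carries it outward.

The use of derivatives of the intensity is in the spirit of the transport of intensity equation \cite{T}. The coercive estimate follows the classical method of \cite{ADN,S}. The uniqueness argument of \cite{CX,N15} is needed in the last step.

Section \ref{s2} fixes the setting. Section \ref{s3} proves the inward estimate and verifies its hypothesis. The stability theorem and its consequences are in Section \ref{s4}, and Section \ref{s5} lists what is left open.

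\section{Problem Formulation and Preliminaries}\label{s2}

Let $m\in\{2,3\}$ and $k>0$, and let $K\subset\R^m$ be a compact set with nonempty interior and connected complement. We denote by $\mathcal R(K)$ the space of functions $v=v_H+v_M$ such that
\begin{gather}
\Delta v_H+k^2v_H=0,\qquad \Delta v_M-k^2v_M=0\qquad\text{in }\R^m\setminus K,\label{eq}\\
r^{(m-1)/2}(\pa_rv_H-ikv_H)\to0,\qquad v_M\to0\qquad\text{as }r=|x|\to\infty,\label{rad}
\end{gather}
uniformly in $\hat x=x/|x|$. Such a function solves $\Delta^2v=k^4v$, and its two parts are
\begin{equation}\label{HM}
v_H=\tfrac12(v-k^{-2}\Delta v),\qquad v_M=\tfrac12(v+k^{-2}\Delta v).
\end{equation}
The far-field patterns are defined by
\begin{equation}\label{ff}
v_H(x)=\frac{e^{ikr}}{r^{(m-1)/2}}\{v_H^\infty(\hat x)+O(r^{-1})\},\qquad
v_M(x)=\frac{e^{-kr}}{r^{(m-1)/2}}\{v_M^\infty(\hat x)+O(r^{-1})\}.
\end{equation}
If $v_H^\infty=0$ then $v_H=0$, by Rellich's lemma \cite{CK}. Likewise $v_M^\infty=0$ implies $v_M=0$; see \cite[Lemma 2.5]{CX} or \cite{WY}.

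A \emph{total field} is a function $u=u^i+u^s$, where $u^i$ is the known incident field and $u^s\in\mathcal R(K)$. Nothing is assumed about what happens inside $K$. In particular, this covers obstacles with any of the six boundary conditions of \cite{CX}, free holes, cracks and inhomogeneous plates. Let $\Phi_\kappa(x,y)=\phi_\kappa(|x-y|)$, for $\kappa=k$ and $\kappa=ik$, be the fundamental solutions:
\[
\phi_\kappa(r)=\frac i4H_0^{(1)}(\kappa r)\quad(m=2),\qquad \phi_\kappa(r)=\frac{e^{i\kappa r}}{4\pi r}\quad(m=3).
\]
We treat the following two configurations.
\begin{itemize}
\item[(I)] $m\in\{2,3\}$, $K$ is convex, and $u^i(x)=e^{ikx\cdot d}$ with $d\in\Sp^{m-1}$.
\item[(II)] $m=2$ and $K$ is the closure of an open set with $C^\infty$ boundary. The field $u^i$ is a plane wave, or one of the point sources $\frac1{2k^2}(\Phi_{ik}-\Phi_k)(\cdot,y_0)$ and $\Phi_k(\cdot,y_0)$ at a fixed point $y_0\notin K$.
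\end{itemize}
Write
\[
\Om(r,r')=\{x:r<\dist(x,K)<r'\},\qquad K_r=\{x:\dist(x,K)\le r\}.
\]
For small $r$, the set $K_r$ satisfies the same assumptions as $K$. The modulus is measured on $\Om=\Om(0,\rho)$, where $\rho>0$ is arbitrary. A thinner layer carries less data, so for a point source we assume without loss that $\rho<\dist(y_0,K)$.

Throughout, we fix a compact set $F\subset\R^m\setminus K$ and an integer $N\ge0$, and we put
\[
\tn v=\|v_H\|_{C^N(F)}+\|v_M\|_{C^N(F)}+\|v_H^\infty\|_{C^N(\Sp^{m-1})}+\|v_M^\infty\|_{C^N(\Sp^{m-1})}.
\]
For an integer $s\ge0$, the norm of $H^{-s}(U)$ is the one dual to $H_0^s(U)$, with the value $+\infty$ allowed. We shall use the standard interior estimate
\begin{equation}\label{int}
|\pa^\alpha v(x)|\le C_\alpha h^{-|\alpha|-m/2}\|v\|_{L^2(B(x,h))},\qquad 0<h\le1,
\end{equation}
for solutions of $\Delta^2v=k^4v$ in the ball $B(x,h)$. The first lemma says that a scattered field is controlled in the outward direction.

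\begin{lemma}\label{out}
(a) For each $r\in(0,\rho)$ there is a compact set $S\subset\Om(0,r)$ such that every $v\in\mathcal R(K)$ satisfies
\begin{equation}\label{rep}
v_H(x)=\int_S\Phi_k(x,y)g_H(y)\,dy,\qquad v_M(x)=\int_S\Phi_{ik}(x,y)g_M(y)\,dy,\qquad x\notin K_r,
\end{equation}
with smooth densities bounded by $C\|v\|_{L^2(\Om)}$.

(b) We have $\tn v\le C\|v\|_{L^2(\Om)}$. Every compact subset of $\R^m\setminus K$ has a neighborhood in $\C^m$, independent of $v$, to which $v$ and $\ov v$ extend holomorphically with the bound $C\|v\|_{L^2(\Om)}$.

(c) A sequence in $\mathcal R(K)$ that is bounded in $L^2(\Om)$ has a subsequence converging in $C^\infty(\R^m\setminus K)$ to an element of $\mathcal R(K)$.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to $0$ near $K$ and equal to $1$ outside $K_{r/2}$. Put $S=\supp\nabla\chi$, $g_H=-(\Delta+k^2)(\chi v_H)$ and $g_M=-(\Delta-k^2)(\chi v_M)$. The bound on the densities follows from \eqref{HM} and \eqref{int}. The functions $\chi v_H$ and $\chi v_M$ differ from the potentials in \eqref{rep} by entire solutions of \eqref{eq}--\eqref{rad}, and such solutions vanish. This proves (a).

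For (b), take $r$ smaller than the distance from $K$ to the given compact set. The kernels in \eqref{rep} are then holomorphic in $x$ and bounded near that set. Also, $v_H^\infty$ and $v_M^\infty$ are constant multiples of $\int e^{-ik\hat x\cdot y}g_H\,dy$ and $\int e^{k\hat x\cdot y}g_M\,dy$. Part (c) follows from (b) and the Arzel\`a--Ascoli theorem, because \eqref{rep} passes to the limit.
\end{proof}

For a point source, the Helmholtz part of a total field $a$ is radiating, and it is unbounded near $y_0$. By Rellich's lemma its far-field pattern $a^\infty$ is not identically zero. From \eqref{rep} we obtain, for every multi-index $\alpha$,
\begin{equation}\label{ps}
\pa^\alpha a(x)=r^{-1/2}e^{ikr}\{(ik\hat x)^\alpha a^\infty(\hat x)+o(1)\},\qquad r\to\infty,\qquad a^\infty\not\equiv0.
\end{equation}
For plane waves, the next lemma restates \cite[Theorem 3.1]{CX}, whose idea comes from \cite{N15}. We include the proof to make clear that it involves no obstacle.

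\begin{lemma}\label{uniq}
Assume (I) or (II). Let $a$ be a total field and let $v\in\mathcal R(K)$. If $\re(\ov av)=0$ on a nonempty open subset of $\R^m\setminus K$, then $v=0$.
\end{lemma}

\begin{proof}
By analyticity, $\re(\ov av)=0$ everywhere outside $K$, apart from the source point. Suppose first that $u^i$ is a plane wave. Then \eqref{ff} gives
\[
\re\big[e^{ikr(1-\hat x\cdot d)}v_H^\infty(\hat x)\big]\to0\qquad\text{as }r\to\infty.
\]
Hence $v_H^\infty(\hat x)=0$ for $\hat x\ne d$, and so $v_H=0$. Now \eqref{ff} gives $\re[e^{-ikr\hat x\cdot d}v_M^\infty(\hat x)]\to0$. Hence $v_M^\infty(\hat x)=0$ for $\hat x\cdot d\neq0$, and so $v_M=0$.

Suppose next that $u^i$ is a point source. Near $y_0$ we have $a=B\log|x-y_0|+B_1$, where $B$ and $B_1$ are analytic and $B\not\equiv0$ is real valued. Thus $B\,\re v\,\log|x-y_0|$ extends analytically to $y_0$. Since $\log|t|$ is not a quotient of functions analytic at $t=0$, restriction to lines through $y_0$ shows that $B\,\re v\equiv0$ near $y_0$. Therefore $\re v=0$ outside $K$, and the hypothesis becomes $\im a\,\im v=0$. By \eqref{ps}, $\im a$ is not identically zero. Hence $v=0$.
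\end{proof}

\section{Inward estimates from the intensity}\label{s3}

If $u_1,u_2$ are total fields, $a=\frac12(u_1+u_2)$ and $v=u_1-u_2$, then $|u_1|^2-|u_2|^2$ equals
\begin{equation}\label{f}
f=\ov av+a\ov v.
\end{equation}
In this section $a$ is regarded as a coefficient. We show that, once $f$ is given, $v$ can be continued toward the scatterer with a linear estimate.

\subsection{A coercive system}

For a smooth function $b$ and $j\ge0$, let $T_j[b]$ be the differential operator
\[
T_j[b]=\sum_{|\alpha|=j}\frac{j!}{\alpha!}(\pa^\alpha b)\,\pa^\alpha,
\]
and let $T_{-1}[b]=0$. For $V=(V_1,V_2,V_3,V_4)^\top$ we define
\[
L_jV=T_j[\ov a]V_1+jT_{j-1}[\ov a]V_2+T_j[a]V_3+jT_{j-1}[a]V_4 .
\]
The second and fourth components will always carry one derivative less than the others. Accordingly we set
\[
\|V\|_{n,G}=\|V_1\|_{H^n(G)}+\|V_2\|_{H^{n-1}(G)}+\|V_3\|_{H^n(G)}+\|V_4\|_{H^{n-1}(G)},\qquad n\ge1.
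\]

\begin{lemma}\label{sys}
Let $a$ be smooth, let $\Delta^2v=k^4v$, and put $V=(v,\frac12\Delta v,\ov v,\frac12\Delta\ov v)^\top$. Then
\begin{equation}\label{system}
\Delta V=\big(2V_2,\tfrac{k^4}2V_1,2V_4,\tfrac{k^4}2V_3\big)^\top,\qquad
(L_j+R_j)V=2^{-j}\Delta^jf\quad(j\ge0).
\end{equation}
Here $R_j$ is a differential operator of order at most $j-1$ in $V_1,V_3$ and at most $j-2$ in $V_2,V_4$, with operators of negative order understood to be zero. Its coefficients are fixed linear combinations of derivatives of $a$ and $\ov a$.
\end{lemma}

\begin{proof}
The first identity is immediate. For the second, write
\[
\Delta^j(\ov av)(x)=(\Delta_y+2\nabla_y\cdot\nabla_z+\Delta_z)^j\,\ov a(y)v(z)\big|_{y=z=x}
\]
and expand into the terms $\Delta_y^p(2\nabla_y\cdot\nabla_z)^q\Delta_z^l$ with $p+q+l=j$. If $l$ is even, $\Delta^lv$ is a multiple of $V_1$, and the term has order $q$ in $V_1$. The only such term with $q=j$ is $2^jT_j[\ov a]V_1$. If $l$ is odd, $\Delta^lv$ is a multiple of $V_2$, and the term has order $q\le j-1$ in $V_2$. The only such term with $q=j-1$ is $2^jjT_{j-1}[\ov a]V_2$. The product $a\ov v$ is expanded in the same way.
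\end{proof}

For $\zeta\in\C^m$ and $c\in\C^4$ we have $L_j(ce^{\zeta\cdot x})=\ell_j(x,\zeta)c\,e^{\zeta\cdot x}$. Here the dot product is bilinear, and $\ell_j$ is the row vector
\[
\ell_j(x,\zeta)=\Big((\zeta\cdot\nabla)^j\ov a,\ \ j(\zeta\cdot\nabla)^{j-1}\ov a,\ \ (\zeta\cdot\nabla)^ja,\ \ j(\zeta\cdot\nabla)^{j-1}a\Big)(x).
\]
The rank of the family $\{\ell_j(x,\zeta)\}_{j\ge0}$ does not change if $\zeta$ is multiplied by a nonzero scalar or replaced by $\ov\zeta$. Given a real unit vector $\nu$, we call $a$ \emph{nondegenerate at $(x,\nu)$} if this rank is $4$ for all $\zeta=\nu+i\tau$, where $\tau$ is a real unit vector orthogonal to $\nu$.

In the next two lemmas we make the following assumption.
\begin{itemize}
\item[(A)] $U\subset\R^m$ is open, $\varphi\in C^\infty(U)$ is real valued with $|\nabla\varphi|=1$, and $a_*\in C^\infty(U)$ is nondegenerate at $(x,\nabla\varphi(x))$ for every $x\in U$.
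\end{itemize}
We write $U_\sigma=\{x\in U:\varphi(x)>\sigma\}$. No condition is imposed on $\{\varphi=\sigma\}$ in the following estimate.

\begin{lemma}\label{coer}
Assume (A), and let $S\subset U$ be compact. There are an integer $J\ge3$, a constant $C$ and a neighborhood $\mathcal N$ of $a_*$ in $C^\infty(U)$ such that
\begin{equation}\label{coerest}
\|V\|_{J,U_\sigma}\le C\Big(\|\Delta V\|_{J-2,U_\sigma}+\sum_{j=0}^J\|L_jV\|_{H^{J-j}(U_\sigma)}+\|V\|_{J-1,U_\sigma}\Big)
\end{equation}
for all $a\in\mathcal N$, all $\sigma\in\R$ and all smooth $V$ supported in $S$. For the same $\sigma$ and $V$, and for every $\delta>0$,
\begin{equation}\label{ehr}
\|V\|_{J-1,U_\sigma}\le\delta\|V\|_{J,U_\sigma}+C_\delta\|V\|_{L^2(U_\sigma)}.
\end{equation}
\end{lemma}

\begin{proof}
Form the rows $\ell_j$ with $a=a_*$. For finitely many rows, having rank $4$ is an open condition. By compactness there are therefore $J\ge3$ and $C$ such that
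\begin{equation}\label{inj}
|c|\le C\sum_{j=0}^J|\ell_j(x,-\nabla\varphi(x)-i\tau)c|,\qquad c\in\C^4,
\end{equation}
for all $x\in S$ and all real unit vectors $\tau\perp\nabla\varphi(x)$.

\medskip\noindent\textbf{Step 1: Constant coefficients in a half-space.}
Fix $x_0\in S$ and put $\nu=\nabla\varphi(x_0)$. Let $L_j^0$ be the operator $L_j$ for $a=a_*$, with its coefficients frozen at $x_0$. We claim that
\begin{equation}\label{half}
\|V\|_{J,\mathbb H}\le C\Big(\|\Delta V\|_{J-2,\mathbb H}+\sum_{j=0}^J\|L_j^0V\|_{H^{J-j}(\mathbb H)}+\|V\|_{J-1,\mathbb H}\Big)
\end{equation}
for $\mathbb H=\{x\cdot\nu>\sigma\}$ and $V\in C_c^\infty(\R^m;\C^4)$. By translation we may take $\sigma=0$.

For a unit vector $\tau\perp\nu$, let $L_j^\tau$ be the ordinary differential operator obtained from $L_j^0$ on replacing $\nabla$ by $-i\tau+\nu\,d/dt$. Let $Y\in C_c^\infty([0,\infty);\C^4)$, and write $Y=Z+ce^{-t}$ with $c=Y(0)$. Then $Z(0)=0$ and $Z''-Z=Y''-Y$. Integration by parts gives $\|Z_l\|_{H^1}\le\|Y_l''-Y_l\|_{L^2}$ for each component, and differentiating the equation gives
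\[
\|Z\|_{J,(0,\infty)}\le C\|Y''-Y\|_{J-2,(0,\infty)}.
\]
Moreover, $\ell_j(x_0,-\nu-i\tau)c\,e^{-t}=L_j^\tau Y-L_j^\tau Z$. We use \eqref{inj} to bound $c$ and obtain, uniformly in $\tau$,
\begin{equation}\label{ode}
\|Y\|_{J,(0,\infty)}\le C\Big(\|Y''-Y\|_{J-2,(0,\infty)}+\sum_{j=0}^J\|L_j^\tau Y\|_{L^2(0,\infty)}\Big).
\end{equation}
Let $\widehat V(\xi,t)$ be the Fourier transform of $V(x'+t\nu)$ in $x'\in\nu^\perp$. For $\xi\ne0$, apply \eqref{ode} with $\tau=-\xi/|\xi|$ and
\[
Y(t)=\big(\widehat V_1,\ |\xi|^{-1}\widehat V_2,\ \widehat V_3,\ |\xi|^{-1}\widehat V_4\big)^\top(\xi,t/|\xi|).
\]
Note that $L_j^\tau Y(t)=|\xi|^{-j}\widehat{L_j^0V}(\xi,t/|\xi|)$. Square the resulting inequality, multiply by $|\xi|^{2J-1}$ and integrate in $\xi$. By Plancherel's theorem, the derivatives of order $J$ of $V_1,V_3$ and those of order $J-1$ of $V_2,V_4$ are bounded in $L^2(\mathbb H)$ by the first two terms on the right of \eqref{half}. This proves \eqref{half}.

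\medskip\noindent\textbf{Step 2: Localization.}
The map $x\mapsto x+(\varphi(x)-x\cdot\nu)\nu$ has differential $I$ at $x_0$. Near $x_0$ it takes $U_\sigma$ to $\{x\cdot\nu>\sigma\}$, for all $\sigma$ at once. In these coordinates, the leading coefficients of the transformed operators $\Delta$ and $L_j$ are as close as we wish to those of $\Delta$ and $L_j^0$, provided that $x$ is close to $x_0$ and $a$ is close to $a_*$. For $V$ supported in a small ball about $x_0$, the difference of the leading parts can thus be absorbed into the left side of \eqref{half}. All other error terms are bounded by $C\|V\|_{J-1,U_\sigma}$. This gives \eqref{coerest} for such $V$.

Now cover $S$ by finitely many such balls and use a partition of unity. The commutators are again bounded by $C\|V\|_{J-1,U_\sigma}$, so \eqref{coerest} follows. In the same charts, \eqref{ehr} reduces to the usual interpolation inequality in a half-space, whose constants do not depend on $\sigma$.
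\end{proof}

The next lemma is the inward estimate. Its geometry is that of Holmgren's theorem, but the bound is linear in the data and needs no a priori bound on $v$.

\begin{lemma}\label{inward}
Assume (A). Let $s\ge0$ be an integer and let $\sigma_0<\sigma_1$. Let $S\subset U$ be compact and $W\subset U$ open, with
\[
\pa S\cap\{\varphi\ge\sigma_0\}\subset W.
\]
There are a constant $C$ and a neighborhood $\mathcal N$ of $a_*$ in $C^\infty(U)$ such that
\begin{equation}\label{inwardest}
\|v\|_{L^2(S\cap U_{\sigma_1})}\le C\big(\|\ov av+a\ov v\|_{H^{-s}(U)}+\|v\|_{L^2(W)}\big)
\end{equation}
for all $a\in\mathcal N$ and all solutions $v$ of $\Delta^2v=k^4v$ in $U$.
\end{lemma}

\begin{proof}
Let $S^\eps$ be the open $\eps$-neighborhood of $S$. By compactness we can fix $\eps\in(0,1)$ such that $\ov{S^{3\eps}}\subset U$ and
\begin{equation}\label{collar}
(S^{3\eps}\setminus S)\cap\{\varphi\ge\sigma_0\}\subset W.
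\end{equation}
We may assume that the right side of \eqref{inwardest} is finite. For $\sigma\ge\sigma_0$ put
\[
e(\sigma)=\|v\|_{L^2(S\cap U_\sigma)}+\|v\|_{L^2(W)},\qquad
X(\sigma)=\|f\|_{H^{2J}(S^\eps\cap U_\sigma)}+\|v\|_{L^2(W)},
\]
where $f$ is given by \eqref{f} and $J$ is given by Lemma \ref{coer} for the set $\ov{S^\eps}$. Both functions are finite and nonincreasing. Only finitely many derivatives of $a$ on $\ov{S^{3\eps}}$ occur below, so all constants are uniform for $a$ near $a_*$.

\medskip\noindent\textbf{Step 1: An estimate with derivatives of the data.}
Take $\psi\in C_c^\infty(S^\eps)$ equal to $1$ near $S$, and let $V$ be as in Lemma \ref{sys}. By \eqref{system},
\[
\Delta(\psi V)=\psi\Delta V+[\Delta,\psi]V,\qquad
L_j(\psi V)=2^{-j}\psi\Delta^jf-R_j(\psi V)+[L_j+R_j,\psi]V.
\]
By \eqref{collar}, $\supp\nabla\psi\cap\{\varphi\ge\sigma_0\}$ is a compact subset of $W$. Hence \eqref{int} bounds the commutator terms on $U_\sigma$, in any Sobolev norm, by $C\|v\|_{L^2(W)}$. By Lemma \ref{sys}, both $\|\psi\Delta V\|_{J-2,U_\sigma}$ and $\|R_j(\psi V)\|_{H^{J-j}(U_\sigma)}$ are at most $C\|\psi V\|_{J-1,U_\sigma}$. Thus \eqref{coerest} and \eqref{ehr} give
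\[
\|\psi V\|_{J,U_\sigma}\le C\big(X(\sigma)+\|\psi V\|_{L^2(U_\sigma)}\big),\qquad\sigma\ge\sigma_0.
\]
Let $\Theta(\sigma)=\|\psi V\|^2_{L^2(U_\sigma)}$. By the coarea formula and the divergence theorem,
\[
-\Theta'(\sigma)=\int_{\{\varphi=\sigma\}}|\psi V|^2
=-\int_{U_\sigma}\operatorname{div}\big(|\psi V|^2\nabla\varphi\big)
\le C\|\psi V\|_{H^1(U_\sigma)}^2\le C\big(X(\sigma)^2+\Theta(\sigma)\big).
\]
Since $\Theta(\sigma)=0$ for $\sigma\ge\max_{\supp\psi}\varphi$ and $X$ is nonincreasing, Gronwall's inequality gives $\Theta\le CX^2$. Therefore
\begin{equation}\label{strong}
e(\sigma)\le CX(\sigma),\qquad \sigma\ge\sigma_0.
\end{equation}

\medskip\noindent\textbf{Step 2: Removing the derivatives.}
Let $0<h\le\eps$ and $\sigma-h\ge\sigma_0$. Choose $\chi\in C_c^\infty(S^{2\eps}\cap U_{\sigma-h/2})$ with $\chi=1$ on $S^\eps\cap U_\sigma$ and $|\pa^\alpha\chi|\le C_\alpha h^{-|\alpha|}$. A ball of radius $h/2$ centered in $\supp\chi$ lies in $S^{3\eps}\cap U_{\sigma-h}$. By \eqref{collar}, the $L^2$ norm of $v$ on this set is at most $e(\sigma-h)$. Hence \eqref{int} and duality give, for a fixed $p>0$,
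\[
\|\chi f\|_{H^{2J+1}(\R^m)}\le Ch^{-p}e(\sigma-h),\qquad
\|\chi f\|_{H^{-s}(\R^m)}\le Ch^{-s}\|f\|_{H^{-s}(U)}.
\]
We use the inequality $\|g\|_{H^{2J}}\le\delta\|g\|_{H^{2J+1}}+\delta^{-2J-s}\|g\|_{H^{-s}}$ on $\R^m$, with $g=\chi f$ and with $\delta$ a small fixed multiple of $h^p$. Together with \eqref{strong}, it yields
\[
e(\sigma)\le\tfrac12e(\sigma-h)+Ch^{-q}E,\qquad E=\|f\|_{H^{-s}(U)}+\|v\|_{L^2(W)},
\]
for a fixed $q>0$. We finish with a standard iteration (cf.\ \cite[Chapter V, Lemma 3.1]{G}). Let $h_l=h_0(3/4)^{l/q}$, with $h_0\le\eps$ so small that $\sum_{l\ge0}h_l\le\sigma_1-\sigma_0$. Starting from $\sigma_1$ and taking $n$ steps, we find
\[
e(\sigma_1)\le2^{-n}e(\sigma_0)+Ch_0^{-q}E\sum_{l=0}^{n-1}(2/3)^l .
\]
Letting $n\to\infty$ proves \eqref{inwardest}.
\end{proof}

\subsection{Nondegeneracy outside a convex set}

Let $h_K(\nu)=\max_{y\in K}y\cdot\nu$. The following lemma holds for every scattered field, however large.

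\begin{lemma}\label{nd1}
Assume (I), and let $a=e^{ikx\cdot d}+a^s$ be a total field. If $\nu\cdot d\ne0$ and $x_0\cdot\nu>h_K(\nu)$, then $a$ is nondegenerate at $(x_0,\nu)$.
\end{lemma}

\begin{proof}
Let $\zeta=\nu+i\tau$ with a real unit vector $\tau\perp\nu$, so that $\zeta\cdot\zeta=0$. Put $\eta=\frac12(x_0\cdot\nu-h_K(\nu))$, and represent $a^s$ by \eqref{rep} with $r<\eta$. For $y\in S$, the number $\lambda=\zeta\cdot(x_0-y)$ satisfies $\re\lambda\ge\eta$ and $|\lambda|\le|x_0-y|$. The squared distance from $y$ is \emph{linear} along the complex line $x_0+t\zeta$:
\[
Q(t,y):=(x_0+t\zeta-y)\cdot(x_0+t\zeta-y)=2\lambda\Big(t+\frac{|x_0-y|^2}{2\lambda}\Big),
\qquad \re\frac{|x_0-y|^2}{2\lambda}\ge\frac\eta2 .
\]
In the half-plane $\Pi=\{\re t>-\eta/4\}$, both factors of $Q$ have positive real part. The principal square root of $Q$ is therefore holomorphic in $\Pi$, and
\[
\re\sqrt Q>0,\qquad \eta/2\le|\sqrt Q|\le C(1+|t|)^{1/2}.
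\]
For $\kappa=k$ and $\kappa=ik$, the functions $\phi_\kappa(w)$ and $\ov{\phi_\kappa(\ov w)}$ are holomorphic for $\re w>0$. They are bounded there by $Ce^{k|w|}$ when $|w|\ge\eta/2$. Substituting $x=x_0+t\zeta$ in \eqref{rep} and in its conjugate, we obtain holomorphic functions $A$ and $B$ on $\Pi$ such that
\[
A^{(j)}(0)=(\zeta\cdot\nabla)^ja(x_0),\qquad B^{(j)}(0)=(\zeta\cdot\nabla)^j\ov a(x_0),\qquad j\ge0,
\]
and
\begin{equation}\label{growth}
A(t)=e^{ik(x_0+t\zeta)\cdot d}+O\big(e^{C\sqrt{|t|}}\big),\qquad
B(t)=e^{-ik(x_0+t\zeta)\cdot d}+O\big(e^{C\sqrt{|t|}}\big).
\end{equation}

Suppose that $\ell_j(x_0,\zeta)c=0$ for all $j$. These numbers are the derivatives at $t=0$ of
\[
(c_1+c_2t)B(t)+(c_3+c_4t)A(t),
\]
so this function vanishes on $\Pi$. For $t=i\mu$ with $\mu\in\R$, the exponentials in \eqref{growth} have moduli $e^{-k\mu\,\nu\cdot d}$ and $e^{k\mu\,\nu\cdot d}$. As $\mu\,\nu\cdot d\to-\infty$, the function $A$ grows exponentially in $|\mu|$, while $B=O(e^{C\sqrt{|\mu|}})$. This forces $c_3=c_4=0$. Letting $\mu\,\nu\cdot d\to+\infty$ gives $c_1=c_2=0$.
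\end{proof}

\subsection{Nondegeneracy in two dimensions}

\begin{lemma}\label{nd2}
Assume (II), and let $a$ be a total field. There is a set $\mathcal Z$ with no accumulation point in $\Om$ such that $a$ is nondegenerate at $(x,\nu)$ for all $x\in\Om\setminus\mathcal Z$ and all $\nu$.
\end{lemma}

\begin{proof}
In the plane, every vector $\nu+i\tau$ is a multiple of $\zeta_0=\frac12(1,i)$ or of $\ov{\zeta_0}$. We may thus take for $\mathcal Z$ the set of points where the rows $\ell_j(x,\zeta_0)$, $j\ge0$, have rank less than $4$.

Let $\mathcal W(x)$ be the determinant of the rows $\ell_0(x,\zeta_0),\dots,\ell_3(x,\zeta_0)$. It is real analytic in the connected set $\R^2\setminus K$, with $y_0$ removed for a point source. For $a=\gamma e^{ikx\cdot\theta}$ with $\gamma\in\C$ and $\theta\in\Sp^1$, it is a confluent Vandermonde determinant of modulus $k^4|\gamma|^4$. For an incident plane wave, all derivatives of the scattered field tend to zero, so $|\mathcal W(x)|\to k^4$ as $|x|\to\infty$. For a point source, \eqref{ps} gives $r^2|\mathcal W(r\hat x)|\to k^4|a^\infty(\hat x)|^4$. In both cases $\mathcal W\not\equiv0$.

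Near a given point of $\Om$, extend $a$ and $\ov a$ holomorphically to a bidisc in the variables $z=x_1+ix_2$ and $z'=x_1-ix_2$. Then $\zeta_0\cdot\nabla=\pa/\pa z'$, and $\mathcal W(z,\cdot)$ is the Wronskian of $\ov a$, $z'\ov a$, $a$, $z'a$ as functions of $z'$. At a point of $\mathcal Z$ with coordinate $z$, these four functions are linearly dependent, so $\mathcal W(z,\cdot)\equiv0$. If $\mathcal Z$ accumulated at the given point, the identity theorem in $z$ would give $\mathcal W=0$ on the bidisc. This contradicts $\mathcal W\not\equiv0$.
\end{proof}

\section{Lipschitz stability of phase retrieval}\label{s4}

\subsection{Data on a surrounding layer}

\begin{theorem}[Lipschitz stability]\label{main}
Assume (I) or (II). Let $\Lambda>0$ and let $s\ge0$ be an integer. There is a constant $C$ with the following property. If $u_1$ and $u_2$ are total fields with the same incident field and
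\begin{equation}\label{bound}
\|u_1\|_{L^2(\Om)}\le\Lambda,\qquad\|u_2\|_{L^2(\Om)}\le\Lambda,
\end{equation}
then
\begin{align}
\tn{u_1-u_2}&\le C\,\big\||u_1|^2-|u_2|^2\big\|_{H^{-s}(\Om)},\label{lip1}\\
\tn{u_1-u_2}&\le C\,\big\||u_1|-|u_2|\big\|_{L^2(\Om)}.\label{lip2}
\end{align}
The constant depends only on $k,K,\rho,F,N,s,\Lambda$ and, for a point source, on $y_0$. In particular, it does not depend on the incident direction.
\end{theorem}

\begin{proof}
\textbf{Step 1: Reduction to a linear estimate.}
We prove that
\begin{equation}\label{lin}
\tn v\le C\|\ov av+a\ov v\|_{H^{-s}(\Om)}
\end{equation}
for all $v\in\mathcal R(K)$ and all total fields $a$ with $\|a\|_{L^2(\Om)}\le\Lambda$. The choice $a=\frac12(u_1+u_2)$, $v=u_1-u_2$ then gives \eqref{lip1}. Since $m\le3$, we have $L^1(\Om)\subset H^{-2}(\Om)$. Also,
\[
\big\||u_1|^2-|u_2|^2\big\|_{L^1(\Om)}\le2\Lambda\big\||u_1|-|u_2|\big\|_{L^2(\Om)}.
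\]
Hence \eqref{lip2} follows from \eqref{lip1} with $s=2$.

Suppose that \eqref{lin} is false. Then there are total fields $a_n$ with $\|a_n\|_{L^2(\Om)}\le\Lambda$ and fields $v_n\in\mathcal R(K)$ such that
\begin{equation}\label{contra}
\tn{v_n}>n\|f_n\|_{H^{-s}(\Om)},\qquad f_n=\ov{a_n}v_n+a_n\ov{v_n}.
\end{equation}
For plane waves we pass to a subsequence along which the incident directions converge to some $d$. By Lemma \ref{out}(c), we may also assume that $a_n\to a_*$ in $C^\infty(\Om)$, where $a_*$ is a total field.

\medskip\noindent\textbf{Step 2: The inward estimate.}
We claim that there are $0<r_1<r_2<r_3<r_4<\rho$ and a constant $C$ such that, for all large $n$,
\begin{equation}\label{rev}
\|v_n\|_{L^2(\Om(r_1,r_3))}\le C\big(\|f_n\|_{H^{-s}(\Om)}+\|v_n\|_{L^2(\Om(r_2,r_4))}\big).
\end{equation}
Moreover, $r_1$ can be taken so small that $K_{r_1}$ is disjoint from $F$ and satisfies the same assumptions as $K$.

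In case (I), choose any such radii, and let $x\in\ov{\Om(r_1,r_3)}$. Since $K$ is convex, the unit vectors $\nu$ with $x\cdot\nu>h_K(\nu)$ form a nonempty open set. We can therefore choose one with $\nu\cdot d\neq0$. Pick $h_K(\nu)<\sigma_-<\sigma_0<\sigma_1<x\cdot\nu$, and set
\[
\varphi(y)=y\cdot\nu,\quad U=\Om\cap\{\varphi>h_K(\nu)\},\quad S=K_{r_3}\cap\{\varphi\ge\sigma_-\},\quad W=U\cap\Om(r_2,r_4).
\]
Assumption (A) holds by Lemma \ref{nd1}. A point of $\pa S$ with $\varphi\ge\sigma_0$ is at distance $r_3$ from $K$, so it lies in $W$. For large $n$, Lemma \ref{inward} bounds the $L^2$ norm of $v_n$ on $K_{r_3}\cap\{\varphi>\sigma_1\}$ by the right side of \eqref{rev}. Finitely many of the open half-spaces $\{\varphi>\sigma_1\}$ cover $\ov{\Om(r_1,r_3)}$, and \eqref{rev} follows.

In case (II), put $\varphi=\dist(\cdot,K)$. On a thin layer outside $K$, this function is smooth and $|\nabla\varphi|=1$. Let $\mathcal Z$ be the set given by Lemma \ref{nd2} for $a_*$. It has finitely many points in each compact subset of $\Om$. Hence there are arbitrarily small $0<r_-<r_+$ such that $U=\Om(r_-,r_+)$ does not meet $\mathcal Z$, and then (A) holds. Choose
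\[
r_-<\sigma_-<\sigma_0<r_1<r_2<r_3<r_4<r_+ .
\]
Lemma \ref{inward} with $\sigma_1=r_1$, $S=\{\sigma_-\le\varphi\le r_3\}$ and $W=\Om(r_2,r_4)$ gives \eqref{rev}.

\medskip\noindent\textbf{Step 3: The outward estimate.}
By \eqref{contra}, $v_n\ne0$. By analyticity we may multiply $v_n$ by a positive number so that
\[
\|v_n\|_{L^2(\Om(r_1,r_3))}=1.
\]
Apply Lemma \ref{out} to the set $K_{r_1}$ and the layer $\Om(r_1,r_3)$. Part (b) shows that $\tn{v_n}$ is bounded, so $f_n\to0$ in $H^{-s}(\Om)$ by \eqref{contra}. By part (c), a subsequence of $v_n$ converges in $C^\infty(\R^m\setminus K_{r_1})$ to some $v\in\mathcal R(K_{r_1})$.

In the limit, $\re(\ov{a_*}v)=0$ on $\Om(r_1,\rho)$. Hence $v=0$ by Lemma \ref{uniq}. The closure of $\Om(r_2,r_4)$ is a compact subset of $\R^m\setminus K_{r_1}$, so $\|v_n\|_{L^2(\Om(r_2,r_4))}\to0$ along the subsequence. The right side of \eqref{rev} thus tends to $0$, while its left side equals $1$. This contradiction proves \eqref{lin}.
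\end{proof}

Since the constant does not depend on $d$, the estimate can be integrated over any set of incident directions. This gives the following statement about inverse scattering.

\begin{corollary}\label{transfer}
Assume (I) or (II) with incident plane waves, and let $\mu$ be a finite measure on the set $\Sp^{m-1}$ of incident directions. Let $(\mathcal D,d_{\mathcal D})$ be a metric space of scatterers contained in $K$. Suppose that, for some nondecreasing function $\varpi$, the phased problem satisfies
\[
d_{\mathcal D}(D_1,D_2)\le\varpi\Big(\Big[\int\tn{u_1(\cdot,d)-u_2(\cdot,d)}^2\,d\mu\Big]^{1/2}\Big),\qquad D_1,D_2\in\mathcal D.
\]
If the total fields of $D_1$ and $D_2$ satisfy \eqref{bound} for $\mu$-almost every $d$, then
\[
d_{\mathcal D}(D_1,D_2)\le\varpi\Big(C\Big[\int\big\||u_1(\cdot,d)|-|u_2(\cdot,d)|\big\|_{L^2(\Om)}^2\,d\mu\Big]^{1/2}\Big).
\]
\end{corollary}

\begin{proof}
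Square \eqref{lip2} and integrate with respect to $\mu$.
\end{proof}

\begin{remark}
(1) Acoustic total fields are those with $u_M=0$. Thus Corollary \ref{transfer} applies, for example, to the logarithmic estimate of H\"ahner and Hohage \cite{HH} for a refractive index in terms of its far-field pattern.

(2) The corollary removes the loss of phase and nothing else. For instance, the Navier condition reduces to sound-soft scattering, where one plane wave need not determine an obstacle with two components even when the phase is known \cite{WY26}.
\end{remark}

\subsection{Data at finitely many points and on partial sets}

In the two proofs below, we fix a small $r>0$ such that $2r<\rho$, the set $K_r$ is disjoint from $F$, and $K_r$ satisfies the same assumptions as $K$. Put $\Om'=\Om(r,2r)$ and $f=|u_1|^2-|u_2|^2$. Theorem \ref{main} for $K_r$, with $s=0$, gives
\begin{equation}\label{sub}
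\tn{u_1-u_2}\le C\|f\|_{L^2(\Om')}.
\end{equation}
By Lemma \ref{out}(b) and \eqref{bound}, $f$ is \emph{uniformly analytic}. By this we mean that each compact set outside $K$ that avoids the source point has a complex neighborhood on which $f$ is holomorphic and bounded, with the neighborhood and the bound independent of $u_1$ and $u_2$.

\begin{theorem}[Multipoint estimate at a fixed distance]\label{points}
Under the assumptions of Theorem \ref{main}, there are a constant $C$ and sets $X_n\subset\Om$ of at most $Cn^m$ points, independent of $u_1$ and $u_2$, such that
\[
\tn{u_1-u_2}\le C\Big(\max_{x\in X_n}\big||u_1(x)|-|u_2(x)|\big|+2^{-n}\Big),\qquad n=1,2,\dots.
\]
\end{theorem}

\begin{proof}
By uniform analyticity, we can cover $\ov{\Om'}$ by finitely many fixed closed cubes $Q\subset\Om$ with the following property: the Taylor polynomial $P$ of $f$ of degree $n-1$ at the center of $Q$ satisfies $|f-P|\le C2^{-n}$ on $Q$. Let $X_n$ consist of the $n^m$ tensor Gauss--Legendre nodes of each cube. The quadrature rule has positive weights and is exact for $|P|^2$. Hence $\|P\|_{L^2(Q)}\le|Q|^{1/2}\max_{X_n\cap Q}|P|$, and so
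\[
\|f\|_{L^2(Q)}\le C\big(\max_{X_n}|f|+2^{-n}\big).
\]
Since $|f|\le C\big||u_1|-|u_2|\big|$ on the cubes, the result follows from \eqref{sub}.
\end{proof}

Thus any field satisfying \eqref{bound} that fits the samples to within $\eps$ has both far-field patterns correct up to $C(\eps+2^{-n})$. The factor in front of the noise does not grow as the accuracy is increased, in contrast with the formulas for $u_M^\infty$ in \cite{CX}.

Finally, we consider data on an arbitrary open set, as in \cite[Theorem 3.1]{CX}. Part (a) below quantifies that theorem. Here \eqref{bound} is an a priori assumption, since it can no longer be read from the data. Part (b) shows that the receivers in Theorem \ref{main} must surround the scatterer. It applies, for example, to a spherical shell from which an arbitrarily narrow radial channel has been removed.

\begin{theorem}[Partial data]\label{partial}
(a) Let $\omega\subset\R^m\setminus K$ be a nonempty open set. Under the assumptions of Theorem \ref{main}, there are $C>0$ and $\theta\in(0,1)$, independent of $u_1$ and $u_2$, such that
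\[
\tn{u_1-u_2}\le C\big\||u_1|-|u_2|\big\|_{L^2(\omega)}^\theta .
\]

(b) Let $u^i$ be a plane wave and let $\Lambda>|\Om|^{1/2}$. Let $\omega$ be a nonempty open set such that $\ov\omega\subset\Om$ and $\R^m\setminus\ov\omega$ is connected. Then there are total fields $u_n^\pm$ satisfying \eqref{bound} for which
\[
\frac{\sup_\omega\big||u_n^+|-|u_n^-|\big|}{\inf_\omega|u_n^+-u_n^-|}\to0\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{proof}
(a) We may assume that $\omega$ is a ball whose closure avoids $K$ and the source point. Let $\Sigma$ be a compact connected set that contains $\ov\omega\cup\ov{\Om'}$ and also avoids them. We use propagation of smallness for analytic functions, which follows from \cite{V} and a chain of balls. It states that if $f$ is holomorphic and bounded by $M$ in a given complex neighborhood of $\Sigma$, then
\[
\sup_\Sigma|f|\le CM^{1-\theta}\|f\|_{L^1(\omega)}^\theta,
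\]
where $C$ and $\theta\in(0,1)$ depend only on the sets. Since $|f|\le C\big||u_1|-|u_2|\big|$ on $\omega$, the claim follows from \eqref{sub}.

(b) We use the usual duality argument for Runge approximation. Let $\mu$ be a complex measure on $\ov\omega$ such that $\int\Phi_k(x,y)\,d\mu(x)=0$ for all $y$ in the interior of $K$. By analyticity, this potential vanishes on the connected set $\R^m\setminus\ov\omega$. Its far-field pattern in the direction $-d$ then gives $\int u^i\,d\mu=0$. By the Hahn--Banach theorem, there are finite linear combinations $v_n$ of these functions $\Phi_k(\cdot,y)$ such that $v_n\to iu^i$ uniformly on $\ov\omega$.

Put $u_n^\pm=u^i\pm\eps_nv_n$, where $\eps_n>0$ tends to zero so fast that \eqref{bound} holds. Uniformly on $\omega$, we have $|u_n^\pm|\to1$ and
\[
|u_n^+-u_n^-|=2\eps_n(1+o(1)),\qquad |u_n^+|^2-|u_n^-|^2=4\eps_n\re(\ov{u^i}v_n)=o(\eps_n).
\]
This proves the claim.
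\end{proof}

\begin{remark}
The layer cannot be replaced by an arbitrary closed surface either. Suppose that $0\in K\subset B(0,R)$, and let $v$ be the radiating Helmholtz solution with $v=-2e^{ikx\cdot d}$ on $\pa B(0,R)$. Its Hankel series converges for all $x\ne0$, so $v\in\mathcal R(K)$. The distinct total fields $e^{ikx\cdot d}$ and $e^{ikx\cdot d}+v$ have the same modulus on $\pa B(0,R)$. This example and Theorem \ref{partial}(b) concern the class of all total fields. We do not claim that these fields are produced by obstacles.
\end{remark}

\section{Conclusion}\label{s5}

The modulus of one total field on a thin surrounding layer determines the biharmonic wave, including its evanescent part, with Lipschitz stability. For such data, the loss of phase adds no ill-posedness to the inverse scattering problem, for plates or for acoustic waves.

Three questions remain. First, our constant comes from a compactness argument and is not explicit. For $K=\ov{B(0,R)}$, the constant for $u_M^\infty$ must grow exponentially in $R$, as the scattered field $\Phi_{ik}(\cdot,0)$ shows. It is therefore useful that the layer may lie close to the scatterer. Second, in three dimensions we have not treated point sources or layers around nonconvex sets. Third, Theorem \ref{points} shows that every good fit to the data is accurate, but it does not provide an algorithm that is guaranteed to find one.

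\end{document}
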